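\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}

\title{A Short Proof of Tight Bounds for\\ Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization (COCO), a learner must act on each round before seeing that round's convex cost and convex constraint. Sinha and Vaze (2024) proved that a first-order policy can have $O(\sqrt{T})$ regret together with $O(\sqrt{T}\log T)$ cumulative constraint violation (CCV). They did so by running AdaGrad on surrogate costs built from a Lyapunov function. We give a proof that uses no Lyapunov function, no surrogate costs, and no adaptive regret bound. When a Polyak step is added to gradient descent, the textbook regret calculation leaves a non-negative term to spare. We add half of that term to the inverse step size, and both bounds follow in a few lines. The argument also gives more: regret $2GD\sqrt{t}$ and CCV $O(GD\sqrt{t\log t})$ at all times $t$, without knowledge of the horizon. This CCV rate is the best possible among dimension-free bounds.
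\end{abstract}

\section{Introduction}\label{intro}
Constrained Online Convex Optimization (COCO) asks a learner to keep two quantities small against an adaptive adversary. One is the regret relative to the best fixed action that satisfies every constraint. The other is the cumulative constraint violation (CCV).

Suppose that all functions are $G$-Lipschitz and the action set has diameter $D$. The main theorem of \citet{sv} gives a policy that uses first-order information and one projection per round, and guarantees
\begin{equation}\label{sv-bounds}
\Reg_t\le 2GD(\sqrt t+1)\quad\forall t\le T,\qquad
\CCV_T\le 4GD\ln\big(2(1+2T)\big)\sqrt T .
\end{equation}
Their policy multiplies the constraint by the derivative of a Lyapunov function. The resulting surrogate costs have no a priori gradient bound, so the proof calls on the regret theorem for AdaGrad. The multiplier then appears in the regret bound, and the Lyapunov function must be tuned to the horizon in order to absorb it.

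This paper shows that these steps can be dropped. Our contributions are as follows.
\begin{enumerate}
\item We prove \eqref{sv-bounds} in the same model and with the same work per round. The proof (Sections \ref{prelim} and \ref{design}) expands one squared distance, sums over the rounds, and substitutes the step size. It invokes no earlier regret bound.
\item The same lines give the stronger bounds $\Reg_t\le 2GD\sqrt t$ and $\CCV_t\le GD\sqrt{10\,t\ln(1+\sqrt t)}$ for every $t$, with no horizon as input.
\item As a complement, Appendix \ref{lower} shows that $O(\sqrt T)$ regret forces $\Omega(\sqrt{T\log T})$ CCV in high dimension. The short proof therefore loses only a constant factor.
\end{enumerate}
The simplification comes from changing the step sizes, so our policy differs from that of \citet{sv}. For completeness, Appendix \ref{original} also verifies \eqref{sv-bounds} for their particular policy. That verification follows their argument and is not used elsewhere.

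\section{Related Work}
The other dimension-free proofs of $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV that we know of all pair a Lyapunov function with an adaptive regret bound. They include the optimistic version of \citet{lj} and the anytime versions of \citet{ss} and \citet{yll}. \citet{contraction} obtain $O(\sqrt T)$ CCV in fixed dimension by projecting onto the intersection of all past constraints and applying the theory of self-contracted curves. \citet{aggarwal} proves a tight $\sqrt{T\log T}$ rate for a different problem, in which constraint values are noisy and violations may cancel across rounds. Table \ref{comp-table} in the Appendix compares the guarantees for COCO.

Most of our ingredients are known. A constraint step proportional to the violation goes back to \citet{polyak}, and \citet{ha} use it for online learning with a fixed constraint. With preset step sizes, our update and inequality \eqref{decomp} are essentially those of \citet{yl}, who built on \citet{mjy} and bounded the squared violations of fixed constraints. That choice leads to $O(T^{3/4})$ CCV. Bounding the violation through the trivial lower bound on the regret is also found in these two papers. From \citet{sv} we take the insight that the weight of the constraint, relative to the cost, should grow geometrically with past violations. What we add is the step-size rule \eqref{step}, which produces this growth by itself.

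\section{Problem formulation}
Let $\X$ be a non-empty closed convex subset of a Euclidean space, with diameter at most $D>0$. On round $t\ge1$ the policy plays $x_t\in\X$. The adversary sees $x_t$ and then reveals a cost $f_t:\X\to\mathbb R$ and a constraint $g_t:\X\to\mathbb R$, both convex and $G$-Lipschitz. We write $\nabla f_t(x)$ and $\nabla g_t(x)$ for subgradients of norm at most $G$.\footnote{These exist at every point of $\X$, because $x\mapsto\inf_{y\in\X}\{f(y)+G\|x-y\|\}$ extends a convex $G$-Lipschitz function $f$ to the whole space and keeps both properties.} The only other assumption is that
\[
\X^\star=\{x\in\X: g_t(x)\le0\ \text{ for all } t\}
\]
is non-empty. With $(y)^+=\max(0,y)$, the performance measures are
\[
\Reg_t(x^\star)=\sum_{\tau=1}^t\big(f_\tau(x_\tau)-f_\tau(x^\star)\big),\qquad
\CCV_t=\sum_{\tau=1}^t\big(g_\tau(x_\tau)\big)^+,
\]
and $\Reg_t=\sup_{x^\star\in\X^\star}\Reg_t(x^\star)$.

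\paragraph{Note:} As usual, several constraints on one round are handled by letting $g_t$ be their maximum.

\section{Regret and Constraint Violation Bounds for COCO}

\subsection{Overview of the technique}
A step toward a violated constraint brings the policy closer to every feasible action. In the regret calculation, this progress shows up as a credit. We spend half of the credit on shrinking the step size for the costs. Credit accrues in inverse proportion to that step size, so it compounds with each violation. But it can only reach $O(t)$, since the regret cannot fall below $-GDt$. Hence the squared violations have a logarithmic sum.

\subsection{Preliminaries}\label{prelim}
The Euclidean projection $\mathcal P_\X$ does not increase the distance to any point of $\X$. We also use the telescoping step from the analysis of online gradient descent \citep{zinkevich}: if $d_\tau\in[0,1]$ and $\eta_1\ge\eta_2\ge\dots>0$, then
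\begin{equation}\label{tele}
\sum_{\tau=1}^t\frac{d_\tau-d_{\tau+1}}{\eta_\tau}
\le\frac{d_1}{\eta_1}+\sum_{\tau=2}^t d_\tau\Big(\frac1{\eta_\tau}-\frac1{\eta_{\tau-1}}\Big)\le\frac1{\eta_t}.
\end{equation}

\subsection{Design and Analysis of the Algorithm}\label{design}
\paragraph{Normalization:} We measure actions in units of $D$ and function values in units of $GD$, so that $G=D=1$. Algorithm \ref{alg} and Theorem \ref{main} are stated in the original units.

\begin{algorithm}[t]
\caption{Gradient Descent with Step-Size Feedback}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} The set $\X$ and the bounds $G$ and $D$.
\STATE {\bfseries Initialization:} Any $x_1\in\X$, and $Q(0)=0$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t$. Set $v_t=(g_t(x_t))^+/(GD)$ and $\eta_t=1/\big(\sqrt t+Q(t-1)\big)$.
\STATE $x_{t+1}=\mathcal P_\X\Big(x_t-\frac{D}{2G}\big(\eta_t\nabla f_t(x_t)+v_t\nabla g_t(x_t)\big)\Big)$.
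\STATE $Q(t)=Q(t-1)+v_t^2/(4\eta_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The update rule}
Let $v_t=(g_t(x_t))^+$. The policy uses the violation itself as the step size for the constraint:
\begin{equation}\label{update}
x_{t+1}=\mathcal P_\X\Big(x_t-\tfrac12\big(\eta_t\nabla f_t(x_t)+v_t\nabla g_t(x_t)\big)\Big).
\end{equation}
The step size for the cost and the \emph{credit} $Q(t)$ are given by
\begin{equation}\label{step}
\frac1{\eta_t}=\sqrt t+Q(t-1),\qquad Q(t)=\sum_{\tau=1}^t\frac{v_\tau^2}{4\eta_\tau}.
\end{equation}
The credit is non-negative and non-decreasing. Thus $\eta_t$ is decreasing and $\eta_t\le1/\sqrt t$.

\subsubsection{The Regret--Credit Inequality}
Fix $x^\star\in\X^\star$, and put $d_t=\|x_t-x^\star\|^2\in[0,1]$ and $r_t=f_t(x_t)-f_t(x^\star)$. Convexity and $g_t(x^\star)\le0$ give
\[
\langle\nabla f_t(x_t),x_t-x^\star\rangle\ge r_t,\qquad
v_t\langle\nabla g_t(x_t),x_t-x^\star\rangle\ge v_t\,g_t(x_t)=v_t^2 .
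\]
The step in \eqref{update} has squared length at most $\frac14(\eta_t+v_t)^2\le\frac12(\eta_t^2+v_t^2)$. Expanding the squared distance to $x^\star$, we get
\begin{equation}\label{one-step}
d_{t+1}\le d_t-\eta_tr_t-\tfrac12v_t^2+\tfrac12\eta_t^2 .
\end{equation}
Divide by $\eta_t$ and sum over the rounds. By \eqref{tele} and $\sum_{\tau\le t}\eta_\tau\le\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$,
\begin{equation}\label{decomp}
\Reg_t(x^\star)+2Q(t)\le\frac1{\eta_t}+\sqrt t .
\end{equation}
Our step size satisfies $1/\eta_t\le\sqrt t+Q(t)$, and therefore
\begin{equation}\label{key}
\boxed{\ \Reg_t(x^\star)+Q(t)\le2\sqrt t.\ }
\end{equation}

\subsubsection{Analysis}
\paragraph{Bounding the Regret:} Since $Q(t)\ge0$, inequality \eqref{key} gives $\Reg_t\le2\sqrt t$.

\paragraph{Bounding the CCV:} The Lipschitz property gives $r_\tau\ge-1$ and $v_\tau\le1$. The first of these and \eqref{key} imply $Q(t)\le t+2\sqrt t$. On the other hand, $1/\eta_\tau\ge1+Q(\tau-1)$, so the credit compounds:
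\[
1+Q(\tau)\ge\big(1+Q(\tau-1)\big)\big(1+v_\tau^2/4\big).
\]
As $\ln(1+z/4)\ge z/(4+z)\ge z/5$ for $z\in[0,1]$, taking logarithms and summing yields
\begin{equation}\label{squares}
\sum_{\tau=1}^tv_\tau^2\le5\ln\big(1+Q(t)\big)\le10\ln(1+\sqrt t).
\end{equation}
By the Cauchy--Schwarz inequality, $\CCV_t\le\sqrt{10\,t\ln(1+\sqrt t)}$. Restoring the units proves the following theorem.

\begin{theorem}\label{main}
Let the costs and constraints be convex, $G$-Lipschitz, and chosen by an adaptive adversary. Let $\X$ have diameter at most $D$, and let $\X^\star\ne\emptyset$. Then, for every $t\ge1$, Algorithm \ref{alg} satisfies
\[
\Reg_t\le2GD\sqrt t,\qquad \CCV_t\le GD\sqrt{10\,t\ln(1+\sqrt t)} .
\]
In particular, it satisfies \eqref{sv-bounds} for all horizons $T\ge1$ simultaneously.
\end{theorem}
For the last assertion, put $L=\ln(2(1+2T))$. Then $L\ge1$ and $L\ge\ln(1+\sqrt T)$, so $10\ln(1+\sqrt T)\le(4L)^2$.

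\paragraph{Remarks:} Inequality \eqref{decomp} also holds, up to time $T$, for the constant step size $1/\sqrt T$. In that case $Q(T)=O(T)$ says only that $\sum_tv_t^2=O(\sqrt T)$, which is the source of the older $O(T^{3/4})$ rate. The whole improvement comes from the term $Q(t-1)$ in \eqref{step}.

\subsection{Bounding the movement cost}
\citet{sv} also show that their policy has logarithmic squared movement. For Algorithm \ref{alg} this is immediate. In normalized units we have $\|x_{t+1}-x_t\|^2\le\frac12(\eta_t^2+v_t^2)$ and $\eta_t^2\le1/t$. Hence, by \eqref{squares}, in the original units
\[
\sum_{t=1}^T\|x_{t+1}-x_t\|^2\le\frac{D^2}2\Big(1+\ln T+10\ln(1+\sqrt T)\Big).
\]
By Cauchy--Schwarz, the total distance travelled is $O(D\sqrt{T\log T})$.

\section{Conclusion}
The regret and CCV guarantees of \citet{sv} follow from the elementary analysis of gradient descent, once the progress made on the constraints is fed back into the step size. The resulting policy needs no horizon. It also lowers the CCV from $O(\sqrt T\log T)$ to $O(\sqrt{T\log T})$, which is the optimal dimension-free rate under $O(\sqrt T)$ regret.

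\newpage
\appendix
\section{Comparison with the previous papers}

\begin{table}[!ht]
\caption{Guarantees for COCO with adversarial constraints and no Slater condition. Every row has $O(\sqrt T)$ regret. The last column lists the tools used beyond the basic analysis of gradient descent.}
\label{comp-table}
\medskip
\centering\small
\begin{tabular}{llp{6.2cm}}
\toprule
Reference & CCV & Tools\\
\midrule
\citet{sv} & $O(\sqrt T\log T)$ & Horizon-tuned Lyapunov function, AdaGrad\\
\citet{ss} & $O(\sqrt T\log^{3/2}T\log\log T)$ & Time-varying Lyapunov functions, rescaled queue, AdaGrad\\
\citet{yll} & $O(\sqrt T\log T)$ & Time-varying Lyapunov functions, regularized queue, AdaGrad\\
\citet{contraction} & $O(\sqrt T)$ in fixed dimension & Length bound for self-contracted curves\\
\textbf{This paper} & $O(\sqrt{T\log T})$ & The step size \eqref{step}\\
\bottomrule
\end{tabular}
\end{table}

\section{A Matching Lower Bound}\label{lower}
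This appendix is not needed for Theorem \ref{main}. It repeats the standard device of one fresh coordinate per round over logarithmically many scales of cost.

Let $\X$ be the unit ball of $\mathbb R^{2T}$. Fix $C>0$ and a policy that guarantees $\Reg_T\le C\sqrt T$ against every adversary with $G=1$. Put $k=\lfloor\frac14\log_4T\rfloor$, $n=\lfloor T/k\rfloor$, and $m_j=4^{j-k}$ for $1\le j\le k$. For $T$ large enough in terms of $C$, we have $k\ge1$, $n\ge T/(2k)$, and
\begin{equation}\label{scale}
\frac{nm_j}{6}\ge\frac{T^{3/4}}{3k}>C\sqrt T,\qquad 1\le j\le k .
\end{equation}

\paragraph{The adversary:} Label $k+kn\le 2T$ of the coordinates as $z_1,\dots,z_k,y_1,\dots,y_{kn}$. There are $k$ phases of $n$ rounds each, after which all functions are zero. On round $t$ of phase $j$, the adversary picks $\varepsilon_t\in\{\pm1\}$ with $\varepsilon_ty_t(x_t)\le0$ and reveals the $1$-Lipschitz linear functions
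\[
f_t=-m_jz_j,\qquad g_t=\frac1{\sqrt2}\Big(\frac{z_j}{\sqrt n}-\varepsilon_ty_t\Big).
\]
Let $\bar z_j$ be the average of $z_j(x_t)$ over phase $j$. The violation in that phase is at least $\bar z_j\sqrt{n/2}$.

\paragraph{Using the regret guarantee:} Define $u_j$ by $z_j=1/\sqrt2$ and $y_t=\varepsilon_t/\sqrt{2n}$ for $t$ in phase $j$, with all other coordinates zero. It is a unit vector on which every constraint vanishes. Since $\bar z_i\le1$ and $\sum_{i<j}m_i\le m_j/3$,
\[
\Reg_{jn}(u_j)=nm_j\Big(\frac1{\sqrt2}-\bar z_j\Big)-n\sum_{i<j}m_i\bar z_i\ge nm_j\Big(\frac13-\bar z_j\Big).
\]
If $\bar z_j<1/6$, the adversary could switch to zero functions after phase $j$, and \eqref{scale} would contradict the regret guarantee. Hence $\bar z_j\ge1/6$ for all $j$, and $\CCV_T\ge\frac k6\sqrt{n/2}\ge\frac1{12}\sqrt{kT}$. We have proved the following.

\begin{theorem}
For every $C>0$ and all sufficiently large $T$, any policy on the unit ball of $\mathbb R^{2T}$ that always achieves $\Reg_T\le C\sqrt T$ for $1$-Lipschitz costs and constraints can be forced to incur
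\[
\CCV_T\ge\tfrac1{12}\sqrt{T\big\lfloor\tfrac14\log_4T\big\rfloor}.
\]
\end{theorem}

\section{Analysis of the Original Policy}\label{original}
Here we check \eqref{sv-bounds} for the policy of \citet{sv}. The argument is theirs, with the standard AdaGrad estimate written out. It also shows which steps Section \ref{design} avoids.

Normalize $G=D=1$ and keep the notation $v_t,r_t,d_t$. Let $\lambda=1/(2\sqrt T)$, and define
\[
E_t=e^{\lambda\,\CCV_t/2},\qquad h_t=\nabla f_t(x_t)+\lambda E_t\nabla g_t^+(x_t),\qquad H_t=\sum_{\tau\le t}\|h_\tau\|^2 .
\]
Their policy starts in $\X$ and sets $x_{t+1}=\mathcal P_\X(x_t-\frac12\eta_th_t)$ with $\eta_t=\sqrt{2/H_t}$. It does not move while $H_t=0$.

By convexity, $r_\tau+\lambda E_\tau v_\tau\le\langle h_\tau,x_\tau-x^\star\rangle$. The right side is zero if $H_\tau=0$. Otherwise, expanding the squared distance bounds it by $(d_\tau-d_{\tau+1})/\eta_\tau+\eta_\tau\|h_\tau\|^2/4$. Sum these bounds using \eqref{tele} and $\|h_\tau\|^2/\sqrt{H_\tau}\le2(\sqrt{H_\tau}-\sqrt{H_{\tau-1}})$. For $t\le T$ this gives
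\[
\Reg_t(x^\star)+\sum_{\tau\le t}\lambda E_\tau v_\tau\le\sqrt{2H_t}\le\sqrt{2t}\,(1+\lambda E_t)\le\sqrt{2t}+E_t .
\]
The second inequality uses the monotonicity of $E_\tau$, and the third uses the value of $\lambda$. Convexity of the exponential gives $\lambda E_\tau v_\tau\ge2(E_\tau-E_{\tau-1})$, with $E_0=1$. Therefore
\[
\Reg_t(x^\star)+E_t\le\sqrt{2t}+2 .
\]
The regret bound in \eqref{sv-bounds} follows. Finally, $\Reg_T(x^\star)\ge-T$ gives $E_T\le2(1+2T)$, and $\CCV_T=4\sqrt T\ln E_T$ gives the CCV bound.

\end{document}
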